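# Sparsity of Three-State Alignment Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel with sparse feature vectors can be used in primal linear methods, however large its feature space. Watkins proved that the joint probability computed by a three-state pair HMM is a dot-product, but his vectors have exponentially many non-zero entries.

This paper shows that an exponential count is unavoidable, even with features of both signs and a small error per symbol in the log-score. The bound needs no complexity assumption. It holds for all gap probabilities strictly between 0 and 1, provided that matched symbols are dependent and have the same marginal distribution as inserted symbols.

When edits are rare, the exponent is found to first order. Let each sequence differ from a common ancestor of length $n$ by $\sigma$ edits per symbol. Allow a kernel of total absolute mass at most one to lose $\Delta$ nats per symbol on related pairs. With symbol frequencies and mean insertion length fixed, the least number of non-zero features is
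$$\exp\Big((1+o(1))\,\sigma n\log\frac1{\max(\sigma,\Delta)}\Big),$$
where first $n\to\infty$ and then $\sigma,\Delta\to0$.

For $\Delta\le\sigma$, this exponent is attained by pruning Watkins's own features.

## 1 Introduction: Counting Non-zero Features

A linear method may be applied to sequences by mapping each sequence $a$ to a vector $\phi(a)$. The dual form of the method uses only the kernel $k(a,b)=\phi(a)\cdot\phi(b)$, but typically evaluates it for every pair of cases. The primal form handles one case at a time, and its cost is governed by the number of non-zero entries of $\phi(a)$. The same number governs the size of an inverted index.

**Definition 1** *A real vector is* $s$-sparse *if at most $s$ of its coordinates are non-zero. A feature map is $s$-sparse if all of its values are.*

Sparsity depends on the feature map, and a kernel has many feature maps. A rotation of feature space preserves every dot-product, yet may turn dense vectors into sparse ones. Rank gives no lower bound, since the identity kernel has full rank and a 1-sparse map.

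[Wat99] showed that certain pair hidden Markov models (PHMMs) are kernels. Their joint distributions are *conditionally symmetrically independent* (CSI): the two sequences are independent and identically distributed given a hidden ancestor. Each possible ancestor supplies one non-negative feature. That paper observes that exponentially many of these features are in general non-zero. Could a different map turn the alignment kernel into one of the sparse-vector kernels that it also describes?

We answer this for the three-state matching model, assuming that inserted and matched symbols have the same marginal distribution. Section 5 shows that, if gaps occur and matched symbols are dependent, every feature map has exponentially many non-zero entries on almost every sequence. Section 6 finds the first-order trade-off between sparsity and accuracy when both the edit rate and the permitted error are small. In that regime, features of both signs do no better, to first order in the exponent, than non-negative ones.

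## 2 Earlier Work on Sparse Representations

Three lines of work bear on the question. None, to our knowledge, gives a lower bound on the sparsity of an alignment kernel.

### 2.1 Explicit Features for Sequences

The spectrum kernel of [LEN02] is sparse by design. [TYP18] builds compact approximate feature maps for kernels based on edit distance. [AMW25] shows that finitely many features cannot give a universal sequence kernel, but this concerns dimension and leaves sparsity open.

### 2.2 Common Information and Hashing

A non-negative feature map for a joint distribution is a hidden common cause in the sense of [Wyn75]. For independent identically distributed pairs of symbols, [GK73] shows that the shared information cannot in general be recovered from each sequence alone. The hypercontractive inequalities of [AG76] make this quantitative, and [OWZ14] uses hypercontractivity to bound locality-sensitive hashing. Related bounds on small subsets of the Hamming cube appear in [BLL18, RR19].

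These results compare sequences position by position, and they do not allow for cancellation between features. Lemma 2 below is an analogue of the cube bounds for insertions and deletions.

### 2.3 Factorisations with Signs

A standard way to handle cancellation is to split a sparse factorisation into a sparse matrix and a matrix of low rank [Val77, Pud94]. When the coefficients are bounded, spectral estimates can then be used [Lok01]. The next section adapts this idea. No bound on the coefficients has to be assumed, because positive semidefiniteness supplies one.

## 3 Light and Heavy Features

A feature shared by few sequences affects few related pairs. A sparse map has few features that are shared by many sequences. The following lemma combines these two facts.

Let $V$ be a finite set, and let $\nu$ be a strictly positive measure on $V$ with $\nu(V)\le m$. Let $P\ge0$ be a measure on $V\times V$ with both marginals at most $\nu$, supported in a non-empty set $T$.

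**Lemma 1** *Suppose that $P(S\times S)\le\Phi\,\nu(S)$ whenever $\nu(S)\le\tau$. Let $k$ have an $s$-sparse feature map on $V$, and let $\sum_{a,b\in V}|k(a,b)|\le M$. Then*
$$P\{(a,b):|k(a,b)|\ge P(a,b)\}\;\le\; sm\Phi+3\left(\frac{M^2sm\,(\nu\otimes\nu)(T)}{\tau}\right)^{1/4}.\tag{1}$$

**Proof**

Let $S_f\subseteq V$ be the support of feature $f$, so that $\sum_f\nu(S_f)\le sm$. Call $f$ *light* if $\nu(S_f)\le\tau$, and *heavy* otherwise. The pairs that share a light feature have $P$-mass at most $sm\Phi$.

On all other pairs, $k$ equals the kernel $k_H$ formed from the heavy features. This kernel has rank at most $sm/\tau$, and both $k_H$ and $k-k_H$ are positive semidefinite.

Fix $\rho>0$, and discard every $a$ with $\sum_b|k(a,b)|>\rho\,\nu(a)$. The discarded points have $\nu$-mass at most $M/\rho$, so the pairs involving them have $P$-mass at most $2M/\rho$.

On the remaining points, the matrix $k(a,b)/\sqrt{\nu(a)\nu(b)}$ is similar to $k(a,b)/\nu(a)$, whose absolute row sums are at most $\rho$. Its eigenvalues are therefore at most $\rho$. Hence the eigenvalues of $k_H(a,b)/\sqrt{\nu(a)\nu(b)}$ lie in $[0,\rho]$, and its Frobenius norm is at most $\rho\sqrt{sm/\tau}$.

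By the Cauchy–Schwarz inequality, the sum of $|k_H|$ over the remaining pairs of $T$ is at most $\rho x$, where
$$x=\sqrt{sm\,(\nu\otimes\nu)(T)/\tau}.$$
This sum bounds the $P$-mass of the remaining pairs with $|k_H|\ge P$. The total is at most $sm\Phi+2M/\rho+\rho x$, and $\rho=\sqrt{M/x}$ gives (1). ∎

## 4 The Three-State Pair Hidden Markov Model

We use the matching model of [Wat99, Section 5], which has one match state and two insertion states, in the following parametrisation.

◇ An alphabet $\mathcal B$ of $D\ge2$ symbols, with a strictly positive distribution $q$.

◇ A finite set of *atoms* $c$, with probabilities $w_c>0$ and emission distributions $e_c$ on $\mathcal B$. We assume throughout that $\sum_cw_ce_c=q$. The match state emits the pair $(x,z)$ with probability $\mu(x,z)=\sum_cw_ce_c(x)e_c(z)$.

◇ Gap parameters $0\le\delta<1$ and $0<\gamma<1$. An insertion has length $\ell$ with probability $g(\ell)$, where $g(0)=1-\delta$ and $g(\ell)=\delta\gamma(1-\gamma)^{\ell-1}$ for $\ell\ge1$. Its symbols are drawn independently from $q$.

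An *ancestor* $C=C_1\ldots C_n$ is a sequence of independent atoms. A *descendant* of $C$ is a sequence
$$X=I_0\,x_1\,I_1\,x_2\cdots x_n\,I_n,$$
in which $x_j$ is drawn from $e_{C_j}$, each $I_j$ is an insertion, and all these choices are independent. Let $Z=I'_0\,z_1I'_1\cdots z_nI'_n$ be a second descendant, independent of $X$ given $C$, and let $p_n$ be the joint distribution of $X$ and $Z$. The PHMM with stopping probability $0<\epsilon<1$ has distribution
$$p=\sum_{n\ge0}\epsilon(1-\epsilon)^n\,p_n .$$
Watkins's feature map for $p_n$ has one coordinate for each ancestor $\mathsf c$:
$$\phi_{\mathsf c}(a)=\sqrt{\Pr(C=\mathsf c)}\;\Pr(X=a\mid C=\mathsf c).\tag{2}$$

Write $q(a)=\prod_iq(a_i)$ and $q(S)=\sum_{a\in S}q(a)$, so that the sequences of each length have total mass one. Given the insertion lengths, the symbols of $X$ are independent with distribution $q$. Both marginals of $p_n$ are therefore at most $q$. Let $\lambda=1+\delta/\gamma$ be the mean number of symbols per step. Logarithms are natural unless marked otherwise.

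**Definition 2** *A kernel $k$ has* loss at most $\Delta$ *for $p_n$ if*
$$\sum_{a,b}|k(a,b)|\le1\qquad\text{and}\qquad\Pr\big(k(X,Z)\ge\tfrac12e^{-\Delta n}p_n(X,Z)\big)\ge\tfrac12 .$$
*The least $s$ for which such a kernel has an $s$-sparse feature map is denoted $s_n(\Delta)$.*

The first condition prevents a kernel from giving high scores to everything. The second asks that half of the related pairs keep their log-score to within about $\Delta$ per symbol. These are weak demands. The kernel $p_n$ meets them with $\Delta=0$, and so does $k/1.1$ for any kernel with $\sum|k-p_n|\le1/10$.

## 5 Exponentially Many Features Are Needed

If $\mu=q\otimes q$, then $p_n$ is a product distribution and one feature suffices. For a model with gaps, this is the only exception.

**Proposition 1** *Let $\delta>0$ and $\mu\ne q\otimes q$. There is a $\theta>0$ such that, for all large $n$ and every real feature map $\phi$ whose kernel satisfies $\sum|k|\le1$,*
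$$\Pr\Big(\phi(X)\text{ and }\phi(Z)\text{ are }e^{\theta n}\text{-sparse, and }|k(X,Z)|\ge e^{-\theta n}p_n(X,Z)\Big)\le e^{-\theta n}.$$
*In particular, $s_n(\Delta)>e^{\theta n}$ for each $\Delta<\theta$ and all large $n$.*

**Proof**

We first show that related sequences rarely lie in the same small set. We then construct a set of pairs that is likely for related sequences and unlikely for unrelated ones. Lemma 1 completes the argument.

*Small sets.* Let $f$ be the indicator of a set $A\subseteq\mathcal B^L$. Let $f=\sum_{U\subseteq\{1,\ldots,L\}}f_U$ be its orthogonal (Efron–Stein) decomposition under $q$. We use the following form of hypercontractivity ([AG76]; [OD14, Chapter 10]). For each $0<\beta<1$ there is an $\alpha\in(0,1]$, depending only on $\beta$ and $q$, such that
$$\sum_U\beta^{|U|}\|f_U\|_2^2\le q(A)^{1+\alpha}.\tag{3}$$

Let $S$ be any set of sequences, and let $f^L$ be the indicator of $S\cap\mathcal B^L$. Let $Y$ be the set of positions of $x_1,\ldots,x_n$ in $X$. By the CSI property and Jensen's inequality,
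$$p_n(S\times S)=E\big[\Pr(X\in S\mid C)^2\big]\le E\big[\Pr(X\in S\mid C,|X|,Y,x_1,\ldots,x_n)^2\big].$$
The last conditional probability is the average of $f^{|X|}$ over the coordinates outside $Y$. Given $|X|$ and $Y$, its mean square is $\sum_{U\subseteq Y}\|f^{|X|}_U\|_2^2$.

Whatever states emitted the earlier symbols of $X$, the next symbol comes from the match state with probability at most $\beta=\max(1-\delta,\gamma)<1$. Hence $\Pr(|X|=L,\ U\subseteq Y)\le\beta^{|U|}$, and (3) gives
$$p_n(S\times S)\le\sum_Lq(S\cap\mathcal B^L)^{1+\alpha}\le q(S)^{1+\alpha}.\tag{4}$$

*A test of relatedness.* We construct a set $T$ of pairs of sequences of length at most $2\lambda n$ such that, for some $\kappa>0$ and all large $n$,
$$p_n(T)\ge1-e^{-\kappa n},\qquad(q\otimes q)(T)\le e^{-\kappa n}.\tag{5}$$

Some $e_c$ differs from $q$. There is therefore a function $h:\mathcal B\to[-1,1]$ with $q$-mean zero and
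$$\chi=E[h(x_1)h(z_1)]=\sum_cw_c\Big(\sum_xe_c(x)h(x)\Big)^2>0 .$$
Let $J$ be a large integer and let $N=J^4$. Cut two sequences $a,b$ of length $N$ into $J$ windows of length $J^3$, and let $A_i,B_i$ be the sums of $h$ over their $i$th windows. Say that $a$ and $b$ *agree* if
$$\sum_iA_i^2\le10N\qquad\text{and}\qquad\sum_iA_iB_i\ge\frac{\chi N}{4\lambda}.$$
If $a$ and $b$ are drawn independently from $q$, Hoeffding's inequality, applied with $a$ fixed, bounds the probability of agreement by $e^{-c_0J}$. Here $c_0=\chi^2/(320\lambda^2)$.

Now run the PHMM for $N$ steps, each consisting of an insertion on each side followed by a match. Let $a,b$ be the first $N$ symbols of the two sides. By Markov's inequality, the first condition for agreement fails with probability at most $1/10$.

By Kolmogorov's inequality, with probability $1-O(1/J)$, the $j$th matched symbol lies within $J^{5/2}$ of position $\lambda j$ on both sides, for all $j\le N/(2\lambda)$. Only $O(J^{7/2})$ positions lie within $2J^{5/2}$ of a window boundary. For large $J$, at least $N/(3\lambda)$ matched pairs then have both symbols in corresponding windows.

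Condition on insertion lengths for which this happens. Expand $\sum_iA_iB_i$ into $J^7$ products, each involving one symbol of $a$ and one of $b$. A product has mean $\chi$ if its two symbols are matched to each other, and mean zero otherwise. It can be correlated only with itself and with the product formed from the partners of its two symbols. The sum therefore has mean at least $\chi N/(3\lambda)$ and variance at most $2J^7=2N^2/J$. By Chebyshev's inequality, the overall probability of agreement is at least $3/4$ for large $J$.

Let $R=\lceil n/(2N)\rceil$. Put a pair of sequences of length at most $2\lambda n$ in $T$ if each contains $R$ disjoint blocks of length $N$, with the $i$th blocks agreeing for every $i$. A realisation contains $\lfloor n/N\rfloor$ independent stretches of $N$ steps, and insertion lengths have exponential tails. Chernoff bounds therefore give the first part of (5).

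A union bound over the two lengths and the positions of the blocks gives
$$(q\otimes q)(T)\le(2\lambda n+1)^2\big((4e\lambda J^4)^2e^{-c_0J}\big)^R .$$
Fixing $J$ large enough gives the second part of (5).

*Conclusion.* Let $V$ be the set of sequences of length at most $2\lambda n$ on which $\phi$ is $e^{\theta n}$-sparse. Apply Lemma 1 to the kernel $e^{\theta n}k$, with $\nu=q$ and with $P$ the restriction of $p_n$ to $T\cap(V\times V)$. Take $s=M=e^{\theta n}$, $m=2\lambda n+1$ and $\tau=e^{-\kappa n/2}$. By (4) we may take $\Phi=\tau^\alpha$. The probability in the proposition is at most
$$e^{-\kappa n}+m\,e^{(\theta-\alpha\kappa/2)n}+3m^{1/4}e^{(3\theta/4-\kappa/8)n}.$$
With $\theta=\alpha\kappa/20$, this is below $e^{-\theta n}$ for large $n$. ∎

The bound transfers to the PHMM itself, in which the length of the ancestor is random.

**Corollary 1** *Let $\delta>0$ and $\mu\neq q\otimes q$. There is a $\theta'>0$ such that the following holds for all large $L$. If*
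$$e^{-\theta'L}p(a,b)\le\phi(a)\cdot\phi(b)\le e^{\theta'L}p(a,b)\qquad\text{for all }a,b\in\mathcal B^L,$$
*then the sequences in $\mathcal B^L$ on which $\phi$ is $e^{\theta'L}$-sparse have $q$-probability at most $e^{-\theta'L}$.*

**Proof**

Let $G(z)=\sum_\ell g(\ell)z^\ell$. Since $G$ diverges at $1/(1-\gamma)$, there is a $z$ between $1$ and $1/(1-\gamma)$ with $(1-\epsilon)z^2G(z)^2=1$. The insertion law $\tilde g(\ell)=g(\ell)z^\ell/G(z)$ defines another model satisfying the hypotheses of Proposition 1, and
$$\frac{z^{|a|+|b|}}{\epsilon\,G(z)^2}\,p(a,b)=\sum_n\tilde p_n(a,b).\tag{6}$$
Let $\theta$, $\lambda$ and all probabilities refer to the new model, and put $\theta'=\theta/(6\lambda)$.

The sum over $n$ of $\Pr_n(|X|=L)$ is the probability that symbol $L+1$ of an unending descendant is matched. This is bounded away from zero. The terms with $n<L/(2\lambda)$ have exponentially small total, and those with $n>L$ vanish. Hence some $n\in[L/(2\lambda),L]$ has $\Pr_n(|X|=L)\ge L^{-2}$. For this $n$ we have $\theta'L\le\theta n/3$.

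The right side of (6) has mass at most $L+1$ on $\mathcal B^L\times\mathcal B^L$. So a constant multiple of $\phi$, set to zero outside $\mathcal B^L$, has a kernel of mass at most one which, on $\mathcal B^L$, is at least
$$e^{-2\theta'L}\tilde p_n/(L+1)\ge e^{-\theta n}\tilde p_n .$$
Let $V$ be the set of sequences in the statement. Proposition 1 and the CSI property give
$$e^{-\theta n}\ge\tilde p_n(V\times V)\ge\Pr(X\in V)^2\ge L^{-4}q(V)^2 ,$$
so that $q(V)\le e^{-\theta'L}$ for large $L$. ∎

Multiplying each $\phi(a)$ by a positive number leaves its support unchanged. The corollary therefore also applies to the odds ratio $p(a,b)/(q(a)q(b))$ and to the kernel normalised to have unit diagonal.

## 6 The Exponent for Rare Edits

### 6.1 Edits Within a Small Set

A *move* of size $\ell$ at position $i$ deletes or inserts a block of $\ell$ symbols beginning at position $i$. Replacing the $i$th symbol by a different one also counts as a move of size 1. There are at most $2D^\ell$ moves of size $\ell$ at a given position. The inverse of a move has the same size and position.

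Fix an integer $r\ge1$, and compare sequences of unequal length by padding with blanks. A move at position $i$ is *visible* if the old and new sequences first differ at one of the positions $i,\ldots,i+r-1$. A deletion at the start of a long run of one symbol, for example, need not be visible.

**Lemma 2** *Let $S$ be a non-empty set of sequences of length at most $L$. For $a,b\in S$, let $E_\ell(a,b)$ count the moves of size $\ell$ taking $a$ to $b$, and let $F_\ell(a,b)$ count the visible ones. Then the operator norms satisfy*
$$\|E_\ell\|\le2D^\ell L,\qquad\|F_\ell\|\le4D^\ell\sqrt{Lr\log_2|S|}.$$

**Proof**

Both matrices are symmetric, with row sums at most $2D^\ell L$. This gives the first bound.

Let $S_j(a)$ be the set of members of $S$ that agree with $a$ in the first $j$ positions. Call $j$ a *halving position* of $a$ if $|S_j(a)|\le|S_{j-1}(a)|/2$. Each $a\in S$ has at most $\log_2|S|$ halving positions. If $a$ and $b$ first differ at $j$, then $S_j(a)$ and $S_j(b)$ are disjoint subsets of $S_{j-1}(a)=S_{j-1}(b)$. So $j$ is a halving position of at least one of them.

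Let $W(a,b)=F_\ell(a,b)$ if the first difference is at a halving position of $a$, and let $W(a,b)=0$ otherwise. Then $F_\ell\le W+W^T$ entrywise. The row sums of $W$ are at most $2D^\ell r\log_2|S|$, and its column sums are at most $2D^\ell L$. The norm of $W$ is at most the geometric mean of these two bounds. ∎

### 6.2 Sparsity Against Loss

Now let the atoms be the symbols of $\mathcal B$, so that the ancestor is itself a sequence over $\mathcal B$. Put
$$\eta=\Pr(x_j\ne C_j),\qquad\sigma=\delta+\eta .$$
Thus $\sigma$ is the rate of substitutions and block insertions between the ancestor and one descendant.

**Proposition 2** *Fix $q$ and $\gamma$. There are constants $K$ and $u_0>0$ with the following property. Let the atoms be symbols, let $\sigma>0$ and $\Delta\ge0$, and suppose that $u=\max(\sigma,\Delta)\le u_0$. Put $\omega=\log(1/u)$. Then, for all large $n$,*
$$\sigma\,(\omega-2\log\omega-K)\;\le\;\frac{\log s_n(\Delta)}n\;\le\;\sigma\,(\omega+2\log\omega+K).$$
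*The upper bound is achieved with non-negative features. For $\Delta\le\sigma$, it is achieved by setting some entries of the map (2) to zero.*

**Proof**

The lower bound is obtained by counting the orders in which the edits of an alignment can be made, and applying Lemma 2 to each step. Two constructions then give the upper bound.

Implied constants depend only on $q$ and $\gamma$. We take $u_0$ small in terms of these, and $n$ large in terms of all the parameters.

Let $H$ be $\lambda$ times the entropy of $q$, and let $V$ be the set of sequences $a$ with
$$|a|\le2n,\qquad e^{-(H+\sigma)n}\le q(a)\le e^{-(H-\sigma)n}.\tag{7}$$
By the law of large numbers, $X$ and $Z$ lie in $V$ with probability $1-o(1)$.

*Alignments and their edits.* An *alignment* is a value of all the variables $x_j,z_j,I_j,I'_j$. Those with index $j$ form *column* $j$. The *edits* of an alignment turn $X$ into $Z$: replace $x_j$ by $z_j$ where they differ, delete each non-empty $I_j$, and insert each non-empty $I'_j$ just after the place of $I_j$.

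Making any subset of the edits gives an *intermediate sequence*. Distinct edits act on an intermediate sequence as distinct moves, since they differ in type or in position. So $t$ edits, made in all possible orders, give $t!$ distinct sequences of moves. Moreover, $X$ and a complete sequence of moves determine the alignment, because one can follow which symbols are deleted, replaced or inserted.

We have $\mu(x,z)\le q(x)$ always, $\mu(x,z)\le2\eta$ for $x\ne z$, and $g(\ell)\le\delta$ for $\ell\ge1$. An alignment with $X=a$ and $t$ edits therefore has probability at most
$$q(a)\,(2\sigma/q_{\min})^t.\tag{8}$$

Take $r=\lceil\omega\rceil$. Call an edit *clean* if it is a substitution, or if it deletes or inserts a block $I$ in a column $j\le n-r$ and the following both hold:

◇ columns $j,\ldots,j+r$ contain no other edit;

◇ $x_{j+1}\ldots x_{j+r}$ is not a prefix of $I\,x_{j+1}\ldots x_{j+r}$.

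A clean edit is a visible move, in whatever order the edits are made.

Given a non-empty block $I$ in a column $j\le n-r$, the first condition fails with probability $O(r\sigma)$. The second fails only if $x_{j+1}\ldots x_{j+r}$ repeats $I$ periodically, which has probability at most $q_{\max}^r$. For small $u_0$, these probabilities add to at most $1/(4\omega)$.

Let $\eta_c=1-e_c(c)$. Since $w_c\ge q(c)-\eta\ge q_{\min}/2$,
$$2\eta\ge\Pr(x_j\ne z_j)\ge2\sum_cw_c\eta_c(1-\eta_c)\ge2\eta-O(\eta^2).$$
The mean number of edits per column is therefore $2\sigma-O(\sigma^2)$, and their mean total size is at most $2\sigma/\gamma$.

Call an alignment *good* if:

1. $X,Z\in V$;
2. it has at most $3\sigma n$ edits, of total size at most $\Lambda=3\sigma n/\gamma$;
3. at least $v=(2-3/\omega)\sigma n$ of its edits are clean.

Cleanliness depends on only $r+1$ consecutive columns. The law of large numbers therefore shows that the alignment is good with probability $1-o(1)$. Let $P(a,b)$ be the probability that it is good and produces $(a,b)$, and let $T$ be the support of $P$.

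*The lower bound.* Let $\mathcal N(a)$ be the set of intermediate sequences of good alignments with $X=a$. They have length at most $n+\Lambda\le2n$. For given $t$, there are at most $2^\Lambda$ lists of $t$ sizes with total at most $\Lambda$. Counting sequences of moves and dividing by $t!$ gives
$$|\mathcal N(a)|\le(2D)^\Lambda\sum_{t\le3\sigma n}\frac{(4n)^t}{t!}\le e^{O(\sigma\log(1/\sigma))\,n}\le e^{O(u\omega n)}.$$
With (7), this gives $(q\otimes q)(T)\le e^{-Hn+K_1u\omega n}$ for a constant $K_1$. Put
$$\tau=e^{-Hn+(K_1+4)u\omega n}.$$

Let $S\subseteq V$ be non-empty with $q(S)\le\tau$, and let $S^+=S\cup\bigcup_{a\in S}\mathcal N(a)$. By (7), $\log|S^+|=O(u\omega n)$. Hence
$$r\log_2|S^+|\le2ny,\qquad\text{where } y=K_2u\omega^2<1$$
for a constant $K_2\geq1$. Lemma 2, applied to $S^+$ with $L=2n$, gives
$$\|E_\ell\|\le8nD^\ell,\qquad\|F_\ell\|\le8nD^\ell\sqrt y .$$

Consider the sequences of $t$ moves that start and end in $S$, stay in $S^+$, have total size at most $\Lambda$, and include at least $v$ visible moves. Fix the sizes and the set of visible steps. The number of such sequences is then at most $\mathbf 1_S^TQ_1\cdots Q_t\mathbf 1_S$, where $Q_i$ is the appropriate $F_\ell$ at a visible step and the appropriate $E_\ell$ otherwise. Summing over the at most $2^\Lambda2^t$ choices, their total number is at most
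$$|S|\,(2D)^\Lambda(16n)^t\,y^{v/2}.$$

Each good alignment with $t$ edits and $X,Z\in S$ accounts for $t!$ of these sequences, and different alignments account for different ones. By (7) and (8),
$$P(S\times S)\le q(S)\,e^{2\sigma n}(2D)^\Lambda\,y^{v/2}\sum_t\frac{(32\sigma n/q_{\min})^t}{t!}\le q(S)\,e^{O(\sigma n)}\,y^{v/2}.$$
Now $\log(1/y)=\omega-2\log\omega-O(1)$ and $v/2=\sigma n\,(1-3/(2\omega))$. The hypothesis of Lemma 1 therefore holds with $\nu=q$ and
$$\Phi=\exp\big(-\sigma n(\omega-2\log\omega-K_3)\big)$$
for a constant $K_3\ge0$.

Suppose that $\sum|k|\le1$ and that $k$ has an $s$-sparse map, where
$$\log s\le\sigma n(\omega-2\log\omega-K_3-1).$$
Apply Lemma 1 to $2e^{\Delta n}k$, with $M=2e^{\Delta n}$ and $m=2n+1$. The first term of (1) is at most $me^{-\sigma n}$. Both $s$ and $M$ are at most $e^{u\omega n}$, so the second term is at most $3(me^{-u\omega n})^{1/4}$. Since $P\le p_n$ and $P$ has mass $1-o(1)$,
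$$\Pr\big(k(X,Z)\ge\tfrac12e^{-\Delta n}p_n(X,Z)\big)=o(1).$$
This proves the lower bound.

*The upper bound by pruning.* Put $\zeta=u/\omega^2$ and $t_1=(1+1/\omega)\sigma n$. Call a descendant *typical* if it lies in $V$ and is generated from the ancestor by at most $t_1$ substitutions and block insertions, of total size at most $2\sigma n/\gamma$. Descendants are typical with probability $1-o(1)$.

Suppose first that $\zeta<\sigma$, which includes the case $\Delta\le\sigma$. Keep the entry $\phi_{\mathsf c}(a)$ of (2) if $a$ can be a typical descendant of $\mathsf c$, and otherwise set it to zero. The resulting kernel has $0\le k\le p_n$ and $\sum(p_n-k)=o(1)$. By Markov's inequality it has loss at most $0$.

An ancestor kept at $a$ is specified by at most $t_1$ positions in $a$, together with the types, sizes and original symbols of the edits there. The number kept is at most
$$(2en/t_1)^{t_1}e^{O(\sigma n)}.$$
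Since $\log(1/\sigma)<\omega+2\log\omega$, this is at most $\exp(\sigma n(\omega+2\log\omega+O(1)))$.

*The upper bound by hashing.* Suppose now that $\zeta\ge\sigma$, so that $u=\Delta$. The features will be randomly degraded copies of the sequence.

Define a channel $\Gamma$ that scans a sequence from left to right. It deletes a symbol with probability $1/2$ if the previous symbol was deleted, and with probability $\zeta$ otherwise. It replaces each surviving symbol, with probability $\zeta$, by a uniformly random one.

If $X$ is a typical descendant of $C$, then for every output $d$,
$$\Gamma(d\mid X)\ge\psi\,\Gamma(d\mid C),\qquad\psi=(\zeta/D)^{t_1}\,2^{-2\sigma n/\gamma}.\tag{9}$$
To see this, take any choice of deletions and output symbols on $C$. Make the same choice on the matched symbols of $X$, and delete all inserted symbols. This correspondence is injective and preserves the output. Each inserted block of length $\ell$ multiplies the probability by at least $\zeta2^{-\ell}$, and each substitution multiplies it by at least $\zeta/D$.

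The expected number of symbols of $C$ that $\Gamma$ deletes or replaces is at most $3\zeta n$. So, with probability at least $1/2$, the output from $C$ lies within Levenshtein distance $6\zeta n$ of $C$. Such an output lies within distance $\varrho=(6+2/\gamma)\zeta n$ of every typical descendant.

We couple the outputs for different inputs by weighted min-wise hashing [Bro97, MJ18]. Draw independent unit exponential variables $\xi_d$, one for each sequence $d$, and let $f(a)$ minimise $\xi_d/\Gamma(d\mid a)$. For any $d$ that is a possible output from both $a$ and $b$,
$$\Pr\big(f(a)=f(b)=d\big)=\left(\sum_{d'}\max\Big\{\frac{\Gamma(d'\mid a)}{\Gamma(d\mid a)},\frac{\Gamma(d'\mid b)}{\Gamma(d\mid b)}\Big\}\right)^{-1}\ge\tfrac12\min\{\Gamma(d\mid a),\Gamma(d\mid b)\}.$$
By (9), two typical descendants of one ancestor have a common hash value within distance $\varrho$ of both with probability at least $\psi/4$.

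Take $s=\lceil4n/\psi\rceil$ independent hash functions $f_1,\ldots,f_s$. Say that feature $(i,d)$ is *active* at $a$ if $a\in V$, $f_i(a)=d$, and $d$ is within distance $\varrho$ of $a$. At most $s$ features are active at each sequence, and
$$\log s\le\sigma n\,(\omega+2\log\omega+O(1)).$$
By averaging, the hash functions can be fixed so that $X$ and $Z$ share an active feature with probability $1-o(1)$.

Two sequences that share an active feature lie within distance $2\varrho$ of each other. Counting edit transcripts bounds the number of sequences this close to a given $a\in V$ by
$$\sum_{j\le2\varrho}\binom{3n}{j}(2D+1)^j=e^{O(\zeta\log(1/\zeta))\,n}.$$
Also $|V|\le(2n+1)e^{(H+\sigma)n}$ and $\zeta\log(1/\zeta)=O(\Delta/\omega)$. The number of shared active features, summed over all pairs, is therefore at most
$$\Omega=e^{Hn+O(\Delta n/\omega)}.$$

Give active features the value $\Omega^{-1/2}$ and all others the value zero. Then $\sum k\le1$. Whenever $a$ and $b$ share an active feature, and $u_0$ is small enough,
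$$k(a,b)\ge\Omega^{-1}\ge e^{-\Delta n}e^{-(H-\sigma)n}\ge e^{-\Delta n}q(a)\ge e^{-\Delta n}p_n(a,b).$$
So $k$ has loss at most $\Delta$. ∎

Pruning changes the kernel by a vanishing amount in total. Insisting on exact values costs far more, because an exact map must also serve for pairs with unusually many edits.

**Corollary 2** *Fix $q$ and $\gamma$, let the atoms be symbols, and let $\eta=0$. There is a $c_1>0$ such that, for all small $\delta>0$ and all large $n$, every exact feature map of $p_n$ has at least $\exp(c_1n/\log(1/\delta))$ non-zero entries on some sequence.*

**Proof**

Fix $0<\Delta\le u_0$ so that $\omega=\log(1/\Delta)$ satisfies $\omega-2\log\omega-K\ge1$. Let $\delta'=\Delta/(3\log(1/\delta))$, so that $\delta\le\delta'\le\Delta$ for small $\delta$. Let $p'_n$ be the model with $\delta'$ in place of $\delta$.

With probability $1-o(1)$, a realisation of $p'_n$ has at most $3\delta'n$ non-empty insertions. The probability of such a realisation under $p_n$ is at least $\delta^{3\delta'n}=e^{-\Delta n}$ times its probability under $p'_n$. By Markov's inequality, the kernel $p_n$ has loss at most $\Delta$ for $p'_n$. Proposition 2 then requires at least $e^{\delta'n}$ non-zero entries. ∎

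## 7 Conclusion

The three-state alignment kernel, with gaps, dependent matches and a common symbol distribution, is not a sparse-vector kernel in any basis. When edits are rare and little loss is allowed, the ancestor features of [Wat99] become optimal to first order in the exponent once implausible ancestors are removed. Allowing a larger loss $\Delta$, still small, replaces the factor $\log(1/\sigma)$ in the exponent by $\log(1/\Delta)$.

These bounds concern reproducing the alignment score. They do not say that sparse kernels classify badly. The optimal exponent for exact feature maps, the exponent when edits are common, and the extension to general CSI PHMMs remain open.

## References

[AG76] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4(6):925–939, 1976.

[AMW25] A. N. Amin, D. S. Marks, and E. N. Weinstein. Biological sequence kernels with guaranteed flexibility. *Journal of Machine Learning Research*, 26, 2025.

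[BLL18] B. Bollobás, J. Lee, and S. Letzter. Eigenvalues of subgraphs of the cube. *European Journal of Combinatorics*, 70:125–148, 2018.

[Bro97] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

[GK73] P. Gács and J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory*, 2(2):149–162, 1973.

[LEN02] C. Leslie, E. Eskin, and W. S. Noble. The spectrum kernel: a string kernel for SVM protein classification. In *Pacific Symposium on Biocomputing*, 2002.

[Lok01] S. V. Lokam. Spectral methods for matrix rigidity with applications to size-depth trade-offs and communication complexity. *Journal of Computer and System Sciences*, 63(3):449–473, 2001.

[MJ18] R. Moulton and Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. In *IEEE International Conference on Data Mining*, 2018.

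[OD14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[OWZ14] R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Transactions on Computation Theory*, 6(1), 2014.

[Pud94] P. Pudlák. Communication in bounded depth circuits. *Combinatorica*, 14(2):203–216, 1994.

[RR19] C. Rashtchian and W. Raynaud. Edge isoperimetric inequalities for powers of the hypercube. arXiv preprint, 2019.

[TYP18] Y. Tabei, Y. Yamanishi, and R. Pagh. Space-efficient feature maps for string alignment kernels. arXiv:1802.06382, 2018.

[Val77] L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *Mathematical Foundations of Computer Science*, 1977.

[Wat99] C. Watkins. Dynamic alignment kernels. Technical Report CSD-TR-98-11, Royal Holloway, University of London, 1999.

[Wyn75] A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179, 1975.
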